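\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Rate of Channel Polarization versus\\ Number of Decoder States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upper and lower bounds are derived for the error probability of
successive cancellation decoding on noisy binary-input memoryless
channels, optimized over all binary linear transforms whose likelihoods
are evaluated exactly on one tree with at most $2^k$ states per node.
The width $k$ needed for the exponent $1-\varepsilon$ lies between
$\varepsilon^{-3/2}$ and $\varepsilon^{-2}$, up to logarithmic factors.
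At any fixed positive rate below the symmetric capacity, an error
probability exponentially small in the block length $N$ is attained with
$k=O(\log^2N)$ and is impossible with $k=O(\log N)$.
\end{abstract}

\section{Introduction}
Polar codes~\cite{Arikan} achieve the symmetric capacity of binary-input
memoryless channels (B-MCs) under successive cancellation (SC) decoding.
Their block error probability at length $N$ is $2^{-N^{1/2+o(1)}}$
\cite{AT}. Tanaka and Mori~\cite{TM} found the next term of the double
exponent, which depends on the code rate; see also~\cite{HMTU}. They
asked whether this performance is optimal, keeping Ar\i kan's transform
and allowing other choices of rows and other decoders. We study the
complementary question. If SC decoding is kept and the transform is free,
how reliable can the decoder be for a given number of states?

The established way to raise the exponent $1/2$ is to use a larger
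kernel. Korada, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KSU} showed that
the exponent can approach one, and large kernels also underlie the
finite-length results of~\cite{BGS,WD}. However, the exponent
$1-\varepsilon$ requires a kernel of size exponential in $1/\varepsilon$.
The kernels known to reach it come from codes of large minimum distance,
for which the known exact decoders on general channels take time
exponential in the size. To our knowledge, the best available cost of
exact SC decoding is therefore doubly exponential in $1/\varepsilon$.
Another line of work lets the decoder pass joint likelihoods of several
bits along a tree. It includes convolutional polar codes~\cite{FHP}, for
which an exponent above $1/2$ has been reported, adjacent-bits-swapped
codes~\cite{ABS}, and recursive trellis processing of
kernels~\cite{Trifonov}. We know of no asymptotic description of what
such decoders can achieve. Bounds on the minimum distance of codes on
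trees~\cite{Kashyap} do not provide one, since SC decoding is governed by
partial distances, which can be far larger.

In this paper, we show that the number of state bits needed for the
exponent $1-\varepsilon$ is polynomial in $1/\varepsilon$. An explicit
construction removes one of the two exponentials from the decoding cost.
A converse, valid for every binary linear transform and every tree, shows
that the other cannot be removed from the number of states. The degrees of
the two polynomials, $2$ and $3/2$, do not match.

\section{Problem}
\label{sec:prob}
Let $W$ be a B-MC with symmetric capacity $I(W)$ and Bhattacharyya
parameter $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. We write $\log$ for the
binary logarithm and $\wt$ for the Hamming weight.

A \emph{transform} of length $N$ is an invertible binary $N\times N$
matrix $G$. The word $uG$ is sent over $N$ independent uses of $W$. The
bits of $u$ outside an information set are frozen. We take them to be
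uniformly random and known to the receiver, which makes no difference for
symmetric channels. The SC decoder estimates $u_1,u_2,\ldots$ in turn,
treating all later bits as uniform. Let $W_G^{(i)}$ be the channel from
$u_i$ to the received word together with $u_1,\ldots,u_{i-1}$.

Let $\cC_i$ be the span of rows $i,\ldots,N$ of $G$, with
$\cC_{N+1}=\{0\}$. The \emph{partial distance} $D_i$ is the least weight
in $\cC_i\setminus\cC_{i+1}$, and the \emph{exponent} of $G$, used as a
kernel, is ${\tt E}(G)=\frac1N\sum_i\log_ND_i$ \cite{KSU}.

Fix $i$, and let $A$ be a set of coordinates. We identify vectors on $A$
with words that vanish outside $A$. Define
\begin{align*}
P_A&=\{x|_A:\ x\in\cC_i\},\\
S_A&=\{x\in\cC_{i+1}:\ \mathrm{supp}\,x\subseteq A\},\\
\kappa_i(A)&=\dim P_A-\dim S_A.
\end{align*}
One has $S_A\subseteq P_A$, and the cosets in $P_A/S_A$ are the
\emph{states} of $A$ at step $i$.

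\begin{definition}
A transform has \emph{width at most $k$} if there is a rooted binary
tree, whose leaves are the coordinates, such that $\kappa_i(A)\le k$ for
every $i$ and every node $A$. A node is identified with the set of leaves
below it.
\end{definition}

The width controls the following recursion~\cite{FYKL,Trifonov}. Let $z$
be the contribution of $u_1,\ldots,u_{i-1}$ to the codeword, and put
\[
\Psi_A(\sigma)=\sum_{v\in\sigma}\prod_{x\in A}W(y_x|z_x+v_x),
\qquad \sigma\in P_A/S_A.
\]
If $A$ has children $A_1,A_2$, then
$P_A\subseteq P_{A_1}\oplus P_{A_2}$ and
$S_A\supseteq S_{A_1}\oplus S_{A_2}$. The table $\Psi_A$ is thus obtained
from those of the children with at most $4^k$ multiplications and as many
additions. The root holds the two likelihoods of $u_i$. Including the
linear algebra, exact SC decoding takes $4^k\,\mathrm{poly}(N)$
operations. Ar\i kan's transform has width one, and the decoders
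of~\cite{FHP,ABS} are recursions of this kind with small tables.

Let $P_e(N,R,k)$ be the least block error probability of SC decoding over
all transforms of length $N$ and width at most $k$, and all information
sets of size $\lceil NR\rceil$.

\section{Main Result}
\begin{theorem}
\label{th:Pe}
There is an absolute constant $c>0$ with the following property. Let $W$
be a B-MC with $0<I(W)<1$, and fix $R\in(0,I(W))$. There are constants
$\Lambda$ and $n_0$, depending only on $W$ and $R$, such that for all
$N=2^n$ with $n\ge n_0$ and all $k\ge2$,
\begin{align}
-\log P_e(N,R,k)&\ge\Lambda^{-1}N^{1-\Lambda k^{-1/2}\log^{3/2}k},
\label{eq:direct}\\
-\log P_e(N,R,k)&\le\Lambda N^{1-ck^{-2/3}/\log k}.
\label{eq:converse}
\end{align}
If $k\ge\Lambda n^2$, then moreover
\begin{equation}
-\log P_e(N,R,k)\ge N/\Lambda.
\label{eq:linear}
\end{equation}
The codes attaining \eqref{eq:direct} and \eqref{eq:linear} admit exact
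SC decoding with $2^{O(k)}N\log N$ arithmetic operations.
\end{theorem}

The corresponding statement for kernels involves neither the channel nor
the rate.

\begin{theorem}
\label{th:kernel}
For every $h\ge1$ there is an explicit transform $G$ of length $2^h$ with
width $O(h^2\log2h)$ and
\[
{\tt E}(G)\ge1-O\bigl(h^{-1}\log2h\bigr).
\]
Conversely, every transform of length at least two and width at most $k$,
where $k\ge2$, has ${\tt E}(G)\le1-ck^{-2/3}/\log k$.
\end{theorem}

Hence, as $\varepsilon\to0$, the least width of a binary linear kernel
with exponent at least $1-\varepsilon$ is
\[
\Omega\bigl(\varepsilon^{-3/2}\log^{-3/2}(1/\varepsilon)\bigr)
\quad\text{and}\quad
O\bigl(\varepsilon^{-2}\log^3(1/\varepsilon)\bigr).
\]

\section{Proof}
\subsection{Outline}
Ar\i kan's step turns two bits of partial distance $d$ into bits of
partial distances $d$ and $2d$, so that only half of the distances double.
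Our step takes $r$ consecutive bits with distance bounds
$rd,\ldots,2d,d$ from each of two copies, and returns bits with bounds
$d,2d,\ldots,2rd$. Nearly the whole profile doubles. The output is twice
as long as the input and is in the wrong order. A staggered reordering
restores both the length and the order, at a cost of $O(r^2)$ in width.
Each step discards a fraction of about $1/r$ of the bits, and these are
recycled by a recursive use of the same construction.

For the converse, we erase the coordinates in a random order, obtained by
giving pieces of the tree small independent time shifts. A piece
interacts with its complement at only $O(k)$ pairs of times. The shifts
make it unlikely that both times of a pair are recent. Most of the recent
erasures are then superfluous, and removing them on every scale produces
light words.

\subsection{Preliminaries}
For any transform of length $N$, one has~\cite{KSU}
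\begin{equation}
\label{eq:Z}
Z(W)^{D_i}\le Z\bigl(W_G^{(i)}\bigr)\le2^{N-i}Z(W)^{D_i}.
\end{equation}
No symmetry of $W$ is needed. The two likelihoods of $u_i$ are sums over
two cosets of $\cC_{i+1}$. The upper bound follows from subadditivity of
the square root. The lower bound follows from the Cauchy--Schwarz
inequality, pairing the cosets by a word of weight $D_i$.

Define the \emph{defect} of $G$ by
\[
\Delta(G)=\frac1N\sum_i\log\frac N{D_i}=(1-{\tt E}(G))\log N.
\]
The \emph{product} of an inner transform $H$ and an outer transform $G$
has the rows $g_b\otimes h_a$, ordered lexicographically by $(a,b)$. Its
coordinates form blocks, one copy of $H$ for each coordinate of $G$. Its
bit channels are $(W_H^{(a)})_G^{(b)}$, and its SC decoder is the usual
composition of those of the factors.

\begin{lemma}
\label{lem:product}
The product has defect at most $\Delta(G)+\Delta(H)$. If both factors
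have width at most $k$, so does the product.
\end{lemma}
\begin{IEEEproof}
Consider a word whose first nonzero input is $(a,b)$. At least $D_b(G)$
of its blocks lie in $\cC_a(H)\setminus\cC_{a+1}(H)$, which gives the
first claim. For the second, attach the tree of $H$ to every leaf of the
tree of $G$. For a node inside a block, $P_A$ is contained in, and $S_A$
contains, the corresponding space of $H$ at step $a$. For a union of
blocks, both spaces contain $\cC_{a+1}(H)$ on every block. Modulo these
subspaces they are the spaces of $G$ at step $b$.
\end{IEEEproof}

\subsection{Graded Transforms}
Fix powers of two $r\ge4$ and $T\ge2r$, and a number $D\ge1$.

\begin{definition}
For $0\le j\le r/2$, a \emph{graded transform of stage $j$} is a
transform $G_j$ of length $2^jT$ whose inputs are divided into intervals,
called \emph{items}. An item is either a single \emph{active} bit with a
\emph{grade} in $\{1,\ldots,r-j\}$, or a \emph{retired} block. We require
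the following.
\begin{enumerate}
\item The grades of the active bits, read in order, form repetitions of
the \emph{run} $1,1,2,2,\ldots,r-j,r-j$.
\item If $s$ is the first item on which $u$ is nonzero, then
\begin{equation}
\label{eq:inv}
\wt(uG_j)\ge\frac{2^j}{r}\times
\begin{cases}
tD,&\text{$s$ active, of grade $t$},\\[1mm]
\dfrac{\wt(u_s)}{2|s|},&\text{$s$ retired}.
\end{cases}
\end{equation}
\end{enumerate}
\end{definition}

For stage $0$, take a transform whose last $2r\mu$ rows span a code of
minimum distance at least $D$. Arrange these inputs into $\mu$ runs, and
make each of the others a retired block of size one. Then \eqref{eq:inv}
holds because $t\le r$.

We pass from stage $j<r/2$ to stage $j+1$ in two operations. Put
$\rho=r-j$, and let $\mu$ be the number of runs.

\emph{Reordering.} Assign the $a$th active bit of grade $t$, where
$1\le a\le2\mu$, to \emph{batch} $\nu=a+2t$. The \emph{clock} of an item
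is the number of runs that end strictly before it. List the batches by
increasing $\nu$, and the bits of each batch by decreasing grade. Insert
the retired blocks with clock $q$, in their old order, between batches
$2q+2$ and $2q+3$. The batches with
\begin{equation}
\label{eq:complete}
2\rho+1\le\nu\le2\mu+2
\end{equation}
contain every grade and are called \emph{complete}. The other batches
contain at most $2r^2$ bits in all, and we make each of these a retired
block. Call the result $\tilde G_j$.

\emph{Merging.} The codeword of $G_{j+1}$ is
$(u'\tilde G_j,\,u''\tilde G_j)$, where $u'$ and $u''$ are determined
from the new input as follows. A retired block $s$ is replaced by the
retired block $(u'_s,u''_s)$. A complete batch is replaced by $2\rho$
bits $v_1,\ldots,v_{2\rho}$, which define the binary polynomial
\[
\varphi(z)=\sum_{t=1}^{2\rho}v_tz^{2\rho-t}.
\]
The bit of grade $t$ of this batch is the coefficient of $z^{\rho-t}$ in
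$\varphi(z)$ for $u'$, and in $\varphi(z+1)$ for $u''$. This map is
bijective, since $z^\rho$ and $(z+1)^\rho$ are coprime. The bits $v_1$
and $v_{2\rho}$ become retired blocks, and every other $v_t$ is active
with grade $\lfloor t/2\rfloor$.

The polynomial map is a two-point code of Rosenbloom and
Tsfasman~\cite{RT}. That a bit of smaller partial distance may safely
overtake one of larger partial distance was observed in~\cite{KSU}, and
staggered arrangements are familiar from universal
polarization~\cite{SW}.

\begin{lemma}
\label{lem:graded}
$G_{j+1}$ is a graded transform of stage $j+1$. From stage $0$ to stage
$L\le r/2$, the fraction of retired inputs grows by at most
$4r^2/T+2L/r$.
\end{lemma}
\begin{IEEEproof}
We first show that $\tilde G_j$ satisfies \eqref{eq:inv}. No item
overtakes a retired block with clock $q$. Indeed, the active bits behind
that block have $a\ge2q+1$, and hence $\nu\ge2q+3$. Bits of equal grade
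keep their order. If the $a$th bit of grade $t$ precedes the $a'$th bit
of a grade $t'>t$, then $a\le a'+1$, so that $a+2t<a'+2t'$. Thus only
active bits are overtaken, and only by retired blocks or by bits of lower
grade. The bound in \eqref{eq:inv} for the new first nonzero item is
therefore at most the bound for the old one. Retiring a bit only lowers
its bound.

Now consider the first nonzero item after merging. If it is a block
$(u'_s,u''_s)$, then \eqref{eq:inv} follows by adding the bounds for the
two halves. If it is $v_t$, then $\varphi$ has degree $2\rho-t$. Its
orders of vanishing $o_0,o_1$ at $0,1$ satisfy $o_0+o_1\le2\rho-t$. If
$o_0<\rho$, the first nonzero item of $u'$ has grade $\rho-o_0$. Hence
$\wt(u'\tilde G_j)\ge(\rho-o_0)2^jD/r$, which is trivially true also for
$o_0\ge\rho$. The same holds for $u''$ and $o_1$. The total weight is at
least $t2^jD/r$, and this implies \eqref{eq:inv} for every $t$.

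Each complete batch produces one run of the required form. Finally, step
$j$ retires a fraction at most $2r^2/(2^jT)+1/\rho$ of the inputs, and
$\rho\ge r/2$.
\end{IEEEproof}

\subsection{Width}
In this subsection and the next, widths refer to the tree of dyadic
intervals. Every retired block of $G_L$ has a length which is a power of
two. We \emph{finish} $G_L$ by choosing a transform $H_s$ for each
retired block $s$, and substituting $u_s=wH_s$ with new inputs $w$.

\begin{lemma}
\label{lem:width}
If every $H_s$ has width at most $k'$, the finished transform has width
at most $\max\{T,\,8r^2+k'\}$.
\end{lemma}
\begin{IEEEproof}
The \emph{successors} of an item are the items of the next stage that
replace it or its complete batch. Its \emph{descendants} are the items of
stage $L$ reached through successors. The successors of an item with
clock $q$ come after the batches $\nu\le2q+2$ and before the batches
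$\nu>2q+2+2\rho$. By \eqref{eq:complete} and $q\le\mu$, their clocks $q'$
lie in $[2q+2-2\rho,\,2q+2]$. Thus $|q'-2q|\le2r$. By iteration, the
clock $q_L$ of any descendant of an item of stage $j$ with clock $q$
satisfies
\begin{equation}
\label{eq:clock}
|2^{j-L}q_L-q|<2r.
\end{equation}

Fix a step $i$, lying in the item $s^*$ of stage $L$. A node with at most
$T$ coordinates has $\kappa_i\le T$. Any other node $A$ carries a copy of
some $G_j$, and we describe vectors on $A$ by the inputs of this copy.
Call an item of stage $j$ \emph{past} if all its descendants precede
$s^*$, \emph{future} if they all follow $s^*$, and \emph{present}
otherwise.

Merging acts separately and invertibly on each batch and each block.
Consequently, every vector of $P_A$ vanishes on the past items, and every
vector supported on future items belongs to $S_A$. Clocks are
nondecreasing along the inputs. By \eqref{eq:clock}, the present active
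bits therefore belong to at most $4r$ runs, and there are at most $8r^2$
of them.

A retired block has exactly one descendant, and distinct retired blocks
have distinct descendants. So at most one is present, and it then forms a
dyadic interval $J$ of $s^*$. Let $P_J$ and $S_J$ be the spaces of
$H_{s^*}$ at the current step. The vectors of $P_A$ restrict on this
block to vectors of $P_J$, and $S_A$ contains $S_J$ placed on this block.
Altogether, $\kappa_i(A)\le8r^2+\dim P_J-\dim S_J\le8r^2+k'$.
\end{IEEEproof}

\subsection{Recycling}
We now prove the first half of Theorem~\ref{th:kernel}. Let $r$ be the
least power of two with $r\ge8h$, and put $T=16r^2$ and $D=1$. For
$0\le a\le h$ and $d\ge0$, define a transform $G_{a,d}$ of length $2^a$
as follows. If $d=0$ or $2^a\le T$, it is the identity. Otherwise, start
from the identity of length $T$ with all bits active, and go to stage
$L=a-\log T$. Finish each retired block of length $2^b$ with $G_{b,d-1}$.

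The identity has width one. By Lemma~\ref{lem:width}, $G_{a,d}$ has width
at most $16r^2d$ for $d\ge1$. By Lemma~\ref{lem:graded}, at most half of
the inputs of stage $L$ are retired. By \eqref{eq:inv}, an active bit has
$D_i/2^a\ge1/(rT)$, and the $i'$th input of a finished block of length
$2^b$ has
\[
\frac{D_i}{2^a}\ge\frac1{2rT}\cdot\frac{D_{i'}(G_{b,d-1})}{2^b}.
\]
Hence $\Delta_d=\max_a\Delta(G_{a,d})$ satisfies
\[
\Delta_d\le\log(2rT)+\tfrac12\Delta_{d-1},\qquad\Delta_0=h.
\]
Taking $d=\log r$ gives defect $O(\log2h)$ and width $O(h^2\log2h)$, for
all the lengths $2^a\le2^h$ at once. The case $a=h$ is the claim.

\subsection{Achievability}
Fix a negative power of two $\gamma\le1/8$ such that
$(1-5\gamma)(I(W)-\gamma)>R$. By~\cite{AT}, there is an $m_0$ such that,
for $m\ge m_0$, at least a fraction $I(W)-\gamma$ of the bit channels of
Ar\i kan's transform of length $2^m$ have $Z\le2^{-2^{m/3}}$.

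Suppose that $G$ has length $N'$, and that all but a fraction $5\gamma$
of its partial distances are at least $\theta N'$. Let
$m\ge\max\{m_0,3\log(2/\theta)\}$. Form the product with Ar\i kan's
transform as the inner factor and $G$ as the outer factor, and send data
only on indices that are good for both. There are enough of these for the
rate $R$. The union bound and \eqref{eq:Z} give
\begin{equation}
\label{eq:outer}
P_e\le2^m\,2^{N'}\bigl(2^{-2/\theta}\bigr)^{\theta N'}=2^{m-N'}.
\end{equation}

To prove \eqref{eq:linear}, let $r$ be the least power of two with
$r\ge2n/\gamma$, and put $T=4r^2/\gamma$. By the Gilbert--Varshamov
bound, there is a linear code of length $T$, dimension $(1-\gamma)T$, and
distance at least $D=\theta_0T$, where $\theta_0>0$ depends only on
$\gamma$. Its dimension is a multiple of $2r$, and we use it at stage $0$.
Put $\theta=\gamma\theta_0$, choose a constant $m$ as above, and let
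$G=G_L$ with $L=n-m-\log T$.

At most a fraction $3\gamma$ of the inputs of $G$ are retired, and at
most a fraction $2\gamma$ have grade below $\gamma r$. The others have
$D_i\ge\theta N'$ by \eqref{eq:inv}. Lemma~\ref{lem:width}, with
identities on the retired blocks, bounds the width by
$T\le\Lambda_1n^2$, where $\Lambda_1$ depends only on $\gamma$. Now
\eqref{eq:outer} proves \eqref{eq:linear}, and also \eqref{eq:direct} for
$k\ge\Lambda_1n^2$.

Next let $k_0\le k<\Lambda_1n^2$, where $k_0$ is a large absolute
constant. Choose $h=\Theta(\sqrt{k/\log k})$ so that the transforms of
the previous subsection have width at most $k$. For large $n$ one has
$h\le n$. Every power of two $N'\le N$ is then the length of a product of
at most $2n/h$ of these transforms. By Lemma~\ref{lem:product}, this
product has width at most $k$ and defect at most
\[
\Delta^*=O\bigl(nk^{-1/2}\log^{3/2}k\bigr).
\]
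Markov's inequality allows us to take $\theta=2^{-\Delta^*/\gamma}$ and
$m=m_0+3+\lceil3\Delta^*/\gamma\rceil$. If $m\le n/2$, then
\eqref{eq:outer} with $N'=2^{n-m}$ gives $-\log P_e\ge2^{n-m-1}$, which
proves \eqref{eq:direct}. If $m>n/2$ or $k<k_0$, then
$k^{-1/2}\log^{3/2}k$ is bounded away from zero. For large $\Lambda$ the
right-hand side of \eqref{eq:direct} is then at most one, and an ordinary
polar code suffices.

In all cases, the decoder uses at most $N\log N$ copies of the factors.
Each has width at most $k$ and length $2^{O(k)}$, and so costs $2^{O(k)}$
operations by the recursion of Sect.~\ref{sec:prob}.

\subsection{Converse: Random Process}
The remaining claims will follow from the next proposition, in which the
length and the tree are arbitrary.

\begin{proposition}
\label{prop:mean}
There is an absolute constant $c>0$ such that every transform of length
$N$ and width at most $k$, where $k\ge2$, satisfies
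\[
\frac1N\sum_{i=1}^ND_i\le2N^{1-ck^{-2/3}/\log k}.
\]
\end{proposition}

Fix such a transform and its tree, and put
\[
K=3k,\quad\delta=\frac{K^{-1/3}}{20},\quad\eta=8\delta^2,\quad
M=\Bigl\lceil\frac{900K}{\eta^2}\Bigr\rceil.
\]
Note that $\eta<0.01$. A \emph{cluster} is a node $U$, or a difference
$U\setminus U'$ of two nodes $U'\subsetneq U$. The partition in the
following lemma is a standard one for trees; cf.~\cite{Fred}.

\begin{lemma}
\label{lem:cluster}
Every cluster $A$ has $\kappa_i(A)\le K$ for all $i$. It can be
partitioned into at most $6M$ clusters, each of size at most
$\max\{1,|A|/M\}$.
\end{lemma}
\begin{IEEEproof}
The function $\lambda(A)=\dim P_A+\dim P_{A^c}-\dim\cC_i$ is symmetric,
nonnegative, and submodular, and
$\lambda(A)\le\kappa_i(A)\le\lambda(A)+1$. Hence
$\lambda(U\setminus U')\le\lambda(U)+\lambda(U')\le2k$, which gives the
first claim.

If $|A|\le M$, use singletons. Otherwise put $a=|A|/M$. In the subtree at
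$U$, regard $U'$, if present, as a leaf. Call a node \emph{heavy} if it
contains $U'$ or more than $a$ elements of $A$. There are at most $M$
minimal heavy nodes, so the nodes with exactly one heavy child form at
most $2M$ paths. The non-heavy children of heavy nodes partition $A$.
Take the at most $2M$ children of minimal heavy nodes as pieces. Along
each path, group consecutive non-heavy children greedily into sets of
size at most $a$. These sets are clusters. Two consecutive ones have more
than $a$ elements together, so there are at most $2|A|/a+2M=4M$ of them.
\end{IEEEproof}

Starting from the root, we subdivide recursively. A cluster $A$ with
fewer than $36M^2$ elements is \emph{terminal}. Otherwise,
Lemma~\ref{lem:cluster} divides $A$ into \emph{middle pieces} $B$, and
each $B$ into \emph{bottom pieces} $C$. The procedure is then repeated on
each $C$.

Give every middle piece and every bottom piece an independent Gaussian
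shift $\zeta$ with mean zero and variance $\delta^2$. A set that occurs
in both roles gets two shifts. Define erasure times by $\xi^A_x=0$ for
terminal $A$, and otherwise by
\[
\xi^B_x=\zeta_C+\xi^C_x,\qquad\xi^A_x=\zeta_B+\xi^B_x
\qquad(x\in C\subseteq B\subseteq A).
\]
For the root or any piece $X$, let $E^X_s=\{x\in X:\xi^X_x\le s\}$. This
process does not depend on $i$.

Now fix $i$. Let $P_X[E]$ be the space of vectors in $P_X$ supported in
$E$, and put $V_X(E)=S_X+P_X[E]$. We shall use the following
\emph{replacement property}: if $X$ is partitioned into sets $Y$, and
$V_Y(E')\supseteq V_Y(E)$ for each $Y$, then $V_X(E')\supseteq V_X(E)$.
Indeed, the restriction to $Y$ of any $v\in P_X[E]$ becomes supported in
$E'$ after adding a vector of $S_Y$, and $S_Y\subseteq S_X\subseteq P_X$.

Define the nondecreasing random function
\[
f_X(s)=\frac1{|X|}\min\{|E|:\ E\subseteq X,\
V_X(E)\supseteq V_X(E^X_s)\}.
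\]
We measure functions by the norm $\|f\|^2=\int f(s)^2e^{-s}\,ds$, for
which $\|f(\cdot-a)\|^2=e^{-a}\|f\|^2$. A terminal cluster has
$\|f_A\|\le1$.

\subsection{Converse: Isolation}
Let $A$ be nonterminal, and put $p_B=|B|/|A|\le1/M$. For a given $s$,
write $E^+=E^A_s$ and $E^-=E^A_{s-\eta}$. Call a middle piece $B$
\emph{isolated at $s$} if
\begin{multline}
\label{eq:iso}
P_A[E^+]=P_A[E^-\cup(E^+\cap B)]\\
+P_A[E^-\cup(E^+\setminus B)].
\end{multline}
Let $\chi_B(s)$ be the indicator of this event, and let
$\Omega_B=\{y:\chi_B(y+\zeta_B)=0\}$.

\begin{lemma}
\label{lem:iso}
For every $s$, there is a family $\mathcal{K}(s)$ of at most $K$ middle
pieces such that
\begin{multline}
\label{eq:top}
f_A(s)\le\sum_Bp_Bf_B\bigl(s-\zeta_B-\eta\chi_B(s)\bigr)\\
+\sum_{B\in\mathcal{K}(s)}p_Bf_B(s-\zeta_B).
\end{multline}
Furthermore, the Lebesgue measure of $\Omega_B$ satisfies
$\Ex|\Omega_B|\le w$, where $w=K\eta^2/\delta=0.008$.
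\end{lemma}
\begin{IEEEproof}
Restrict the vectors of $P_A[E^+]$ to $E^+\setminus E^-$. The kernel of
this map is $P_A[E^-]$. Condition \eqref{eq:iso} says that its image is
closed under setting the coordinates outside $B$ to zero. The image thus
splits into one summand for each isolated piece and one summand supported
on the other pieces. Let $E^0$ agree with $E^-$ on the isolated pieces
and with $E^+$ elsewhere. Then
\[
P_A[E^+]=P_A[E^0]+\sum_{B\text{ isolated}}P_A[E^-\cup(E^+\cap B)].
\]
Since $\dim P_A/S_A\le K$, at most $K$ terms of the last sum are needed
modulo $S_A$. Let $\mathcal{K}(s)$ index them. Adding $E^+\cap B$ to
$E^0$ for $B\in\mathcal{K}(s)$ gives a set $E^*$ with
$V_A(E^*)=V_A(E^+)$. Applying the replacement property to $E^*$ proves
\eqref{eq:top}.

For the second claim, consider the right-continuous step function
\[
\phi(y,s)=\dim P_A[E^B_y\cup(E^A_s\setminus B)],
\]
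which is independent of $\zeta_B$. On a rectangle
$(y_0,y_1]\times(s_0,s_1]$, denote the spaces at the four corners by
$P_{00},P_{01},P_{10},P_{11}$. Since $P_{01}\cap P_{10}=P_{00}$, the
mixed difference of $\phi$ over the rectangle equals
\[
\dim P_{11}-\dim(P_{01}+P_{10})\ge0.
\]
The mixed differences therefore define a finite integer-valued measure.
Its total mass is
\begin{multline*}
\dim P_A-\dim P_A[A\setminus B]-\dim P_A[B]\\
=\dim P_B-\dim P_A[B]\le\kappa_i(B)\le K.
\end{multline*}
So it has at most $K$ atoms $(y_t,s_t)$.

If $B$ is not isolated at $s=y+\zeta_B$, some atom lies in
$(y-\eta,y]\times(s-\eta,s]$. This requires both $y\in[y_t,y_t+\eta)$ and
$|\zeta_B-(s_t-y_t)|<\eta$. Given the atoms, the latter event has
probability at most $2\eta/(\delta\sqrt{2\pi})\le\eta/\delta$. Summing
over the atoms completes the proof.
\end{IEEEproof}

\subsection{Converse: Contraction}
The function $f_B$ could increase mainly within the small set $\Omega_B$,
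in which case \eqref{eq:top} would save little. The shifts of the bottom
pieces let us replace $f_B$ by a smooth deterministic function, whose
increase on $\Omega_B$ can be bounded.

\begin{lemma}
\label{lem:contraction}
For every nonterminal $A$, with the sum over its bottom pieces,
\[
\Ex\|f_A\|^2\le e^{-\eta/2}\sum_C\frac{|C|}{|A|}\,\Ex\|f_C\|^2.
\]
\end{lemma}
\begin{IEEEproof}
For $C\subseteq B$, put $q_C=|C|/|B|$ and
$\theta_B=\max_{C\subseteq B}q_C$. Lemma~\ref{lem:cluster} gives
\begin{equation}
\label{eq:theta}
\sum_Bp_B\theta_B\le\frac{6M}{|A|}+\frac1M\le\frac2M.
\end{equation}
Define $\Gamma=\sum_Bp_B\Gamma_B$, where
\[
\Gamma_B=\sum_{C\subseteq B}q_C\,\Ex\|f_C(\cdot-\zeta_C)\|^2
=e^{\delta^2/2}\sum_{C\subseteq B}q_C\,\Ex\|f_C\|^2.
\]
By the replacement property,
\begin{equation}
\label{eq:smooth}
f_B(y)\le\sum_{C\subseteq B}q_Cf_C(y-\zeta_C)=F_B(y)+e_B(y),
\end{equation}
where $F_B$ is the expectation of the sum and $e_B$ has mean zero. The
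function $F_B$ is smooth and nondecreasing. Convexity and the independence
of the summands give
\begin{equation}
\label{eq:var}
\Ex\|f_B\|^2\le\Gamma_B,\qquad\Ex\|e_B\|^2\le\theta_B\Gamma_B.
\end{equation}
The derivative of $\Ex f_C(y-\zeta_C)$ is
$-\delta^{-2}\Ex[\zeta_Cf_C(y-\zeta_C)]$. Apply Bessel's inequality to
$f_C(y-\zeta_C)$ and the orthonormal pair $1,\ \zeta_C/\delta$. Averaging
over $C$, using convexity, and integrating, we obtain
\begin{equation}
\label{eq:bessel}
\|F_B\|^2+\delta^2\|F_B'\|^2\le\Gamma_B.
\end{equation}

By \eqref{eq:top} and \eqref{eq:smooth}, $f_A\le g_1+g_2+g_3$, where
\begin{align*}
g_1(s)&=\sum_Bp_BF_B\bigl(s-\zeta_B-\eta\chi_B(s)\bigr),\\
g_2(s)&=\sum_Bp_B\bigl(|e_B(s-\zeta_B)|+|e_B(s-\zeta_B-\eta)|\bigr),\\
g_3(s)&=\Bigl(\frac KM\sum_Bp_Bf_B(s-\zeta_B)^2\Bigr)^{1/2}.
\end{align*}
Here $g_3$ comes from the Cauchy--Schwarz inequality. Write
$\|g\|_*=(\Ex\|g\|^2)^{1/2}$. From \eqref{eq:theta} and \eqref{eq:var},
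\begin{equation}
\label{eq:small}
\|g_2\|_*+\|g_3\|_*\le e^{\delta^2/4}\bigl(2\sqrt2+\sqrt K\bigr)
\sqrt{\frac\Gamma M}\le\frac\eta{10}\sqrt\Gamma.
\end{equation}

It remains to bound $g_1$. Fix $B$ and write $F=F_B$. Monotonicity gives
$F(y)e^{-y/2}\le\|F\|$, and one also has
$\|F-F(\cdot-\eta)\|\le\eta\|F'\|$. Therefore
\begin{multline*}
\int_{\Omega_B}\bigl(F(y)^2-F(y-\eta)^2\bigr)e^{-y}\,dy\\
\le2\eta|\Omega_B|^{1/2}\|F\|\,\|F'\|.
\end{multline*}
Lemma~\ref{lem:iso} and the Cauchy--Schwarz inequality give
$\Ex[e^{-\zeta_B}|\Omega_B|^{1/2}]\le e^{\delta^2}\sqrt w$. Substituting
$y=s-\zeta_B$, we find
\begin{align*}
&\Ex\int F\bigl(s-\zeta_B-\eta\chi_B(s)\bigr)^2e^{-s}\,ds\\
&\quad\le e^{\delta^2}\bigl(e^{-\eta}\|F\|^2
+2\eta\sqrt w\,\|F\|\,\|F'\|\bigr)\\
&\quad\le e^{\delta^2}\bigl(e^{-\eta}+e^\eta\eta^2w/\delta^2\bigr)
\Gamma_B\ \le\ e^{-0.78\eta}\,\Gamma_B.
\end{align*}
In the second step we bounded the cross term by
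$e^{-\eta}\delta^2\|F'\|^2+e^\eta\eta^2w\delta^{-2}\|F\|^2$ and used
\eqref{eq:bessel}. The third step uses $\delta^2=\eta/8$,
$\eta^2w/\delta^2=0.064\eta$, and $\eta<0.01$.

By convexity, $\|g_1\|_*\le e^{-0.39\eta}\sqrt\Gamma$. Together with
\eqref{eq:small}, this gives $\|f_A\|_*\le e^{-0.285\eta}\sqrt\Gamma$.
Since $\Gamma$ is $e^{\eta/16}$ times the sum in the statement, the lemma
follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mean}]
Put $\alpha=\eta/(2\ln(36M^2))$. We claim that
\[
\Ex\|f_A\|^2\le(36M^2/|A|)^\alpha
\]
for the root and for every bottom piece. This holds for terminal
clusters. A nonterminal $A$ has at most $36M^2$ bottom pieces, so that
\[
\sum_C(|C|/|A|)^{1-\alpha}\le(36M^2)^\alpha=e^{\eta/2}.
\]
The claim now follows by induction from Lemma~\ref{lem:contraction}.

Let $\xi_x$ and $E_s$ be the erasure times and sets of the root. Let
$\sigma_i$ be the first $s$ for which $E_s$ supports a word of
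$\cC_i\setminus\cC_{i+1}$. The function $f$ of the root equals $D_i/N$
for $s\ge\sigma_i$, and zero for $s<\sigma_i$. Hence
\begin{equation}
\label{eq:root}
(D_i/N)^2\,\Ex e^{-\sigma_i}\le e^{\eta/2}N^{-\alpha}.
\end{equation}

The words supported in a set $E$ form a space of dimension $|E|$, which
meets $\cC_i\setminus\cC_{i+1}$ for exactly $|E|$ indices $i$. The
$\sigma_i$ are therefore a rearrangement of the $\xi_x$. Every round of
subdivision reduces sizes by a factor of at least $M$. So each $\xi_x$ is
a centered Gaussian variable with variance at most
\[
2\delta^2\ln N/\ln M\le\tfrac32\alpha\ln N,
\]
and $\sum_i\Ex e^{\sigma_i}\le N^{1+3\alpha/4}$. Since
$\Ex e^{-\sigma_i}\,\Ex e^{\sigma_i}\ge1$, inequality \eqref{eq:root}
yields
\[
\frac1N\sum_i(D_i/N)^2\le e^{\eta/2}N^{-\alpha/4}.
\]
The mean partial distance is thus at most $2N^{1-\alpha/8}$, and
$\alpha=\Theta(k^{-2/3}/\log k)$.
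\end{IEEEproof}

Every information set of rate $R$ contains an index $i$ whose $D_i$ is at
most $1/R$ times the mean. A block error occurs whenever the decision on
$u_i$, made with the correct earlier bits, is wrong. That decision has
error probability at least $Z(W_G^{(i)})^2/4$ \cite[eq.~(1)]{HMTU}, which
is at least $Z(W)^{2D_i}/4$ by \eqref{eq:Z}. Since $I(W)<1$ implies
$Z(W)>0$, this proves \eqref{eq:converse} and completes the proof of
Theorem~\ref{th:Pe}.

Finally, apply Proposition~\ref{prop:mean} to the powers of a kernel $G$.
By Lemma~\ref{lem:product}, a power of length $N$ has partial distances
with geometric mean at least $N^{{\tt E}(G)}$, and its width is at most
that of $G$. Letting $N\to\infty$ completes the proof of
Theorem~\ref{th:kernel}.

\section{Discussion}
\subsection{Size of the Kernel and the Refined Rate}
The bound $D_i\le i$ shows that every kernel of length $\ell$ has
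$1-{\tt E}(G)=\Omega(1/\log\ell)$. The kernels of
Theorem~\ref{th:kernel} meet this bound within a factor
$O(\log\log\ell)$, and exact SC processing of them takes
$\ell^{O(\log\ell\,\log\log\ell)}$ operations. They are ordinary binary
kernels, so the refined rate of~\cite{TM,HMTU} applies to them. For a
symmetric channel, a fixed polarizing kernel, and $N=\ell^n$, the double
exponent $\log_\ell(-\log P_e)$ is
\[
n{\tt E}(G)+\sqrt{n{\tt V}(G)}\,Q^{-1}\bigl(R/I(W)\bigr)+o(\sqrt n).
\]
Here $Q$ is the Gaussian tail function, and ${\tt V}(G)$ is the variance
of $\log_\ell D_i$ for uniform $i$. Our constants are large, and we make
no claim about practical block lengths.

\subsection{Polynomially Many States}
With $k=n=\log N$, the decoder runs in polynomial time, and
Theorem~\ref{th:Pe} gives
\[
N\,2^{-O(n^{1/2}\log^{3/2}n)}\le-\log P_e
\le N\,2^{-\Omega(n^{1/3}/\log n)}.
\]
An exponentially small error probability requires
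$k=\Omega((n/\log n)^{3/2})$, so that polynomially many states are not
enough. By \eqref{eq:linear}, quasi-polynomially many are.

The converse concerns linear transforms and SC decoding on a single tree
used for all steps. It is not a lower bound on general computation. On
erasure channels, Gaussian elimination performs SC decoding for any
transform. With other decoders, expander codes attain exponentially small
error probability on the binary symmetric channel at low
complexity~\cite{BZ}.

\section{Conclusion}
We have bounded the best rate of polarization of binary linear transforms
in terms of the number of states of a tree-based SC decoder. With $2^k$
states, the best exponent falls short of one by an amount between
$k^{-2/3}$ and $k^{-1/2}$, up to logarithmic factors. The correct power
of $k$ remains to be determined.

\end{document}
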